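# Exact Constraint Learning from Demonstrations of Driftless Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an unknown state constraint can be recovered exactly from safe demonstrations, for controllable driftless systems in continuous time whose cost is a weighted path length. The safe set is any closed subset of a compact workspace. The learner knows a small safe region and seeks the connected free region containing it. For equiregular systems, recovery from optimal demonstrations is possible for some cost, and then for generic costs, if and only if the system is underactuated. Recovery tolerates a positive suboptimality in every compact workspace if and only if the dynamics have no Cauchy characteristic. Both positive results are attained in the limit by a model-free learner that only requests paths between states already known to be safe. We also find the sharp suboptimality threshold for certifying a regular, noncharacteristic point of a $C^1$ wall. The critical cost ratio is $1$ for a fully actuated robot and $2.154\ldots$ for a unicycle.

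## 1 Introduction

A robot that learns a constraint from demonstrations can reuse it on other tasks. Chou, Berenson and Ozay [1] observed that a near-optimal demonstration carries negative information, since every sufficiently cheaper trajectory must be unsafe. They asked how much of the unsafe set this determines, and showed that in continuous time at most its boundary can be certified. With a path length cost even flat walls remain ambiguous. They suggested that restrictive dynamics make less of the constraint learnable, and left open which costs are informative.

We answer these questions for driftless systems, where nonholonomic restrictions turn out to *help*. A fully actuated demonstrator can stay inside a small convex region forever. A wheeled one cannot, because its optimal maneuvers bend arbitrarily sharply, and some maneuver between two known states must swing outside the region. Either the demonstrator reveals new safe states, or it takes a detour and reveals an obstacle. This happens at every scale, so multiplicative suboptimality need not cause any loss of resolution. Our contributions are:

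- We classify the equiregular driftless systems for which the free region of an arbitrary closed safe set is identifiable, from optimal and from boundedly suboptimal demonstrations (Theorem 1).
- For systems without Cauchy characteristics and small enough suboptimality, we give a conservative algorithm that works at resolution $r$ with a bounded number of demonstrations per $r$-ball (Theorem 4).
- We find the sharp suboptimality threshold at regular, noncharacteristic points of $C^1$ walls, and evaluate it for systems with two inputs and three states (Theorems 2 and 3).
- We prove that in a Carnot group with no Euclidean factor, no proper closed set with nonempty interior is convex, or even nearly convex (Corollary 1).

## 2 Related Work

**Constraint learning** has been extended from grids [1] to parametric families [2], uncertain costs [3], actively chosen tasks [4] and unknown dynamics [5]. Identifiability conditions are known for linear constraints in finite decision processes [6] and, locally, for barrier parameters observed through a safety filter [7]. Kim et al. [6] argue that exact recovery needs strong assumptions, including optimal experts. Our results use no parametrization, and allow an adversarial demonstrator with bounded suboptimality.

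In **sub-Riemannian geometry**, the closest result is due to Monti and Rickly [8]. They proved that the geodesic hull of three points of the Heisenberg group, not lying on one geodesic, is the whole group. This is the first instance of the phenomenon we use, and it rests on the explicit geodesics of that group. We treat general systems and nearly optimal paths, and identify the obstruction.

Our **techniques** draw on Bony's invariance argument [9], Agrachev's smoothness theorem [10] and the rescaling of Nagel, Stein and Wainger [11]. The induction in Lemma 2 follows the pattern of Krener's accessibility proof [12]. Lemma 4 is in the spirit of Lobry's theorem that generic pairs of vector fields are controllable [13].

## 3 Preliminaries and Problem Statement

### 3.1 Forward optimal control problem

Let $\mathcal X$ be a connected smooth $n$-manifold. The dynamics and cost are

$$\dot x=f_u(x):=\sum_{i=1}^k u_if_i(x),\quad u\in\mathbb R^k,\qquad c(\xi)=\int\sqrt{u^\top Q(x)u}\,dt,$$

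where $Q$ is smooth and positive definite. Throughout, the $f_i$ are smooth, pointwise independent and *bracket generating*: their iterated Lie brackets span every tangent space. The system is *underactuated* if $k<n$.

Let $D_x=\operatorname{span}\{f_i(x)\}$, and let $D^j_x$ be spanned by the brackets of length at most $j$. A point is *regular* if each $\dim D^j$ is constant near it. The system is *equiregular* if all points are regular. The space of *Cauchy characteristics* is

$$C_x=\{f_a(x):\ [f_a,f_i](x)\in D_x\text{ for all }i\}.$$

It depends only on $D$, and not on the frame or the cost.

Fix a compact workspace $K\subset\mathcal X$ with nonempty interior. A *safe set* is any closed $\mathcal S\subseteq K$.

**Problem 1 (Task $(s,g)$).** Minimize $c(\xi)$ over trajectories from $s$ to $g$ that stay in $\mathcal S$.

The optimal value is $d_{\mathcal S}(s,g)$, and the task is *feasible* if it is finite. We write $d=d_{\mathcal X}$, and $B(x,r)$ for open $d$-balls. A *minimizer* is a trajectory from $s$ to $g$ of cost $d(s,g)$. A set $W$ is *$\varepsilon$-dense in $U$* if every point of $U$ is within distance $\varepsilon$ of $W$.

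A *$\delta$-demonstrator* assigns to each feasible task a trajectory in $\mathcal S$ of cost at most $(1+\delta)d_{\mathcal S}(s,g)$. Its choices are otherwise arbitrary.

### 3.2 Inverse constraint learning problem

The learner knows a *seed*, which is a nonempty connected open set $O\subset\mathcal S$. The *free region* $\Omega(\mathcal S)$ is the component of $\operatorname{int}\mathcal S$ containing $O$.

**Problem 2 (Exact recovery).** Determine $\Omega(\mathcal S)$ from demonstrations of feasible tasks.

A safe set $\mathcal S'\supset O$ is *consistent* with a collection of demonstrations if each lies in $\mathcal S'$ and costs at most $(1+\delta)d_{\mathcal S'}(s,g)$. Constraints are *$\delta$-identifiable* if, for every $\mathcal S$, seed and $\delta$-demonstrator, each $\mathcal S'$ consistent with all its demonstrations has $\Omega(\mathcal S')=\Omega(\mathcal S)$.

## 4 Method

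### 4.1 Exploring through the demonstrator

**Algorithm 1 (Exact recovery).**

1. Let $W_0$ be a countable dense subset of $O$.
2. For $i=0,1,\dots$, request a demonstration for every ordered pair in $W_i$. Obtain $W_{i+1}$ by adding the states visited at rational times.
3. Let $W=\bigcup_iW_i$. Return the component of $\operatorname{int}\overline W$ containing $O$.

Every request is feasible, because trajectories are reversible and each state of $W$ is safely connected to the seed. The algorithm uses neither the dynamics nor the cost. Since $\overline W\subseteq\mathcal S$, it returns $\Omega(\mathcal S)$ whenever $\Omega(\mathcal S)\subseteq\overline W$.

### 4.2 Working at a finite resolution

The finite version uses $d$, along with constants $\eta\in(0,1)$ and $m\in\mathbb N$ supplied by Lemma 3.

The routine $\mathsf{Expand}(V,x,r)$ performs $m$ rounds. In each round it requests a demonstration for every ordered pair in $V\cap B(x,3r)$. From each demonstration it adds to $V$ at most $2m$ states, at rational times, that cut it into pieces costing at most $1/m$ of the total.

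**Algorithm 2 (Recovery at resolution $r$).**

1. Take $x_0$ with $B(x_0,r)\subseteq O$, and a maximal $r/4$-separated set of *nodes* in $\mathcal X$ containing $x_0$. Let $W\subset O$ be finite and $\eta r/2$-dense in $B(x_0,r)$.
2. While some unprocessed node $x$ has $W$ $\eta r/2$-dense in $B(x,r)$, process it:
   - Choose a maximal $\eta r/2$-separated subset $V$ of $W\cap B(x,2r)$.
   - Add the output of $\mathsf{Expand}(V,x,r)$ to $W$.
   - *Flag* $x$ if $W$ is not $\eta r/2$-dense in $B(x,2r)$.
3. Return $W$ and the flagged nodes.

## 5 Analysis

All proofs are in the appendix.

### 5.1 Learnability

**Theorem 1 (Identifiability).**

- **(a)** Suppose $C_x=\{0\}$ for all $x$. For every cost there is $\delta_0>0$ such that Algorithm 1 returns $\Omega(\mathcal S)$ for every safe set, seed and $\delta_0$-demonstrator. The constant depends only on the system, the cost and $K$. Constraints are $\delta$-identifiable for all $\delta\le\delta_0$.
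- **(b)** Suppose $C_x\ne D_x$ for all $x$. For an open dense set of costs $Q$, Algorithm 1 returns $\Omega(\mathcal S)$ for every safe set, seed and optimal demonstrator, and constraints are $0$-identifiable.
- **(c)** If $C_p\neq\{0\}$ at a regular point $p\in\operatorname{int}K$, constraints are not $\delta$-identifiable for any cost or any $\delta>0$.
- **(d)** If $k=n$, constraints are not $0$-identifiable for any cost.

Costs carry the topology of uniform convergence of all derivatives on compact sets.

For an equiregular system, the hypothesis of (b) is equivalent to $k<n$. The theorem then gives two equivalences. Some cost makes constraints $0$-identifiable exactly when the system is underactuated. Every compact workspace admits a positive tolerance $\delta$ exactly when $C\equiv\{0\}$.

**Corollary 1 (No nearly convex sets).** Let $G$ be a sub-Riemannian Carnot group with no Euclidean factor. There is $\delta_0>0$ such that the only closed set $F\subseteq G$ with nonempty interior and $d_F\le(1+\delta_0)d$ on $F\times F$ is $G$.

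The constant $\delta_0$ comes from compactness and is not explicit. For the narrower question of certifying a smooth wall when all feasible tasks are available, the threshold can be found exactly.

**Definition 1 (Detour ratio).** Let $p$ be regular, and let $\mathcal S=\{\psi\ge0\}$ near $p$, with $\psi\in C^1$ and $\psi(p)=0$. Choose the $f_i$ orthonormal for the cost. Assume $p$ is *noncharacteristic*, meaning $a:=(f_i\psi(p))_i\neq0$, and scale $\psi$ so that $|a|=1$.

Let $G$ be the nilpotent approximation at $p$. It is a Carnot group with left-invariant fields $\hat f_i$ and distance $\hat d$. Let $\ell:G\to\mathbb R$ be the homomorphism with $\hat f_i\ell=a_i$, and put $H=\{\ell\ge0\}$. The *detour ratio* is

$$\rho=\sup_{s\ne g\in H}\frac{\hat d_H(s,g)}{\hat d(s,g)}.$$

**Theorem 2 (Sharp threshold).** In this setting, let $p\in\operatorname{int}K$ and suppose every feasible task is demonstrated.

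- **(a)** If $1+\delta<\rho$, then for every $\delta$-demonstrator, $p$ is on the boundary of every consistent safe set.
- **(b)** If $1+\delta>\rho$, there is a $\delta$-demonstrator for which $p$ is interior to some consistent safe set.
- **(c)** $\rho=1$ if and only if $f_a(p)\in C_p$.

**Theorem 3 (Two inputs).** If $k=2<n$, then $\rho\ge\rho_*$ for every cost and every wall as in Definition 1, with equality when $n=3$. Here

$$\rho_*=\max_{0<\theta\le\pi}\frac{\sin\theta+\sqrt{\pi(\theta-\sin\theta\cos\theta)}}{\theta}=2.154\ldots$$

Since $\rho_*$ does not depend on the cost, the cost need not be known.

**Corollary 2 (Unknown cost).** Let the system be equiregular with $k=2<n$, and let $\mathcal S$ be a closed domain with $C^1$ boundary. Suppose every feasible task is demonstrated by a trajectory in $\mathcal S$. Then $\partial\mathcal S\subseteq\partial\mathcal S'$ whenever $\mathcal S'$ is consistent with these demonstrations under either:

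- some cost $Q$, with $1+\delta<\rho_*$; or
- a cost $\int N(u)\,dt$ for some norm $N$, with $1+\delta<(1+\sqrt5)/2$.

### 5.2 Conservativeness

**Theorem 4 (Finitely many demonstrations).** Suppose $C\equiv\{0\}$. There are $r_0,M>0$, depending only on the system, the cost and $K$, such that Algorithm 2 has the following properties for $r\le r_0$ and every $\delta_0$-demonstrator.

- **(a)** It requests at most $M\,N_{\mathcal S}(r)$ demonstrations, where $N_{\mathcal S}(r)$ is the number of $r$-balls needed to cover $\mathcal S$.
- **(b)** If $x$ is flagged, $B(x,6r)$ meets the boundary of every consistent safe set.
- **(c)** If a continuous path from $x_0$ to $y$ does not pass within $r/4$ of a flagged node, then $y$ is within $r$ of $W$.

Thus every state reachable from $x_0$ with clearance $7r$ is approximated by a known safe state. Every path from $x_0$ that goes deeper than $r$ into the unsafe set passes a flag.

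## 6 Evaluations

We evaluate the criteria analytically on four standard systems.

| System | $(k,n)$ | Identifiable at $\delta=0$ | Identifiable at some $\delta>0$ | Least detour ratio |
|---|---|---|---|---|
| Single integrator | $(n,n)$ | no cost | no cost | $1$ |
| Unicycle with one actuated joint | $(3,4)$ | generic costs | no cost | $1$ |
| Unicycle | $(2,3)$ | every cost | every cost | $\rho_*$ |
| Kinematic car | $(2,4)$ | every cost | every cost | at least $\rho_*$ |

**Suboptimal demonstrations:** A unicycle whose demonstrations cost up to 2.15 times the optimum still certifies the whole boundary of a $C^1$ domain. For a single integrator, any positive tolerance can leave any given point of such a boundary uncertified.

**Cost shaping:** For the unicycle with a joint, $C$ is the joint direction. Take the product cost, and let $\mathcal S_0$ be a compact domain of unicycle states. Optimal trajectories in $\mathcal S_0\times[0,2]$ move the joint monotonically. Optimal demonstrations for $\mathcal S_0\times[0,1]$ are therefore consistent with the larger set, so "generic" cannot be dropped from Theorem 1(b). An arbitrarily small change of cost removes this ambiguity for all safe sets in $K$ at once.

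## 7 Conclusion

For equiregular driftless systems, the first Lie brackets of the dynamics decide whether constraints can be identified. Underactuation makes exact recovery possible, and the absence of Cauchy characteristics makes it robust to suboptimality. We have not treated drift, discrete time or noisy observations. The constants in Algorithm 2 are not explicit, and computing them is the main step toward using it in practice.

## Appendix A: Analysis

The argument has three parts:

- Lemmas 1–3 show that demonstrations cannot stay confined. They give Theorem 4, Theorem 1(a) and Corollary 1.
- Lemma 4 shapes the cost and gives Theorem 1(b).
- Lemma 5 computes the local cost of a wall, which leads to the remaining results.

Except in Lemma 4, the frame is orthonormal, so $c=\int|u|$. We use the following known facts.

**F1 (Chow's theorem and compactness [14]).** Any two points of a connected open set are joined within it by concatenated flows of a bracket-generating family. The distance $d$ induces the manifold topology. Constant-speed trajectories of bounded cost in a compact set have a uniformly convergent subsequence, and cost is lower semicontinuous along it. This also holds when the vector fields vary along a convergent sequence.

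**F2 (Distances [15, Thm. 1.4]).** If systems converge in $C^\infty_{\rm loc}$ to a complete bracket-generating system, their distances converge uniformly on compact sets. This holds for any norm on the controls.

**F3 (Invariance [9]).** Let $Z$ be relatively closed in an open set $U\subseteq\mathbb R^n$, and let $Y$ be a smooth vector field. Suppose that whenever an open Euclidean ball in $U\setminus Z$ touches $Z$ at $q$, the vector $Y(q)$ is tangent to its boundary. Then $Z$ is invariant under the flow of $Y$ in $U$.

**F4 (Smooth pairs [10, Thm. 1, Lemma 2]).** For a complete system, call $(s,g)$ *smooth* if it has a unique minimizer $t\mapsto\exp_s(t\lambda)$, and the covector $\lambda$ is a regular point of $\exp_s$. For each $s$, such $g$ form an open dense set. Smoothness persists under small perturbations of $s$, $g$ and the system, and $\lambda$ depends smoothly on these data.

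**F5 (Rescaling [11], [16, §7.1]).** Let $K'$ be compact, and let the brackets $f_I$ of length $|I|\le\kappa$ span near $K'$. For $x\in K'$ and small $r$ there are charts $\Phi_{x,r}$ on the Euclidean unit ball $\mathbb B$, with $\Phi_{x,r}(0)=x$ and images in a fixed compact set. The pullbacks of the fields $r^{|I|}f_I$ are bounded in every $C^j$ and span $\mathbb R^n$, uniformly in $x$ and $r$. Small $d$-balls centered in $K'$ are uniformly doubling.

**F6 (Nilpotent approximation [14, 17]).** Let $p$ be regular. The Lie algebra of $G$ is $\bigoplus_jD_p^j/D_p^{j-1}$. Dilated privileged coordinates give charts $\Psi_{x,r}$ with $\Psi_{x,r}(0)=x$, in which the pullbacks of $rf_i$ converge to $\hat f_i$ in $C^\infty_{\rm loc}(G)$ as $(x,r)\to(p,0)$.

### A.1 Demonstrations cannot stay confined

A closed set $F$ is *convex in* an open set $U$ if any two points of $F\cap U$ are joined by some minimizer contained in $F$. It is *locally convex in* $U$ if it is convex in a neighborhood of each point of $U$.

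Let $E_x$ be the orthogonal complement of $C_x$ in $D_x$. The cost is *informative* on a set if the smooth local sections of $E$ are bracket generating at each of its points. If $C\equiv\{0\}$, every cost is informative.

**Lemma 1 (No walls).** If $F$ is locally convex in $U$, then $U\cap\operatorname{int}F$ is invariant under the flows in $U$ of smooth sections of $E$. Hence $U\subseteq F$ if $U$ is connected, the cost is informative on $U$, and $U$ meets $\operatorname{int}F$.

*Proof.* Put $Z=U\setminus\operatorname{int}F$ and work in a chart. Let an open Euclidean ball $\{\psi<0\}\subseteq U\cap\operatorname{int}F$, with $\psi$ quadratic, touch $Z$ at $q$. Put $a_i=f_i\psi(q)$. It suffices to show that $f_a(q)\in C_q$. Then $d\psi(q)$ vanishes on $E_q$, and F3 and F1 give the two claims.

Suppose $f_a(q)\notin C_q$. There are a unit vector $b$ and a covector $\mu$ annihilating $D_q$ with $\mu([f_b,f_a])\ne0$. By antisymmetry we may take $b\perp a$. Choose a covector $\lambda$ at $q$ with $\lambda(f_i)=b_i$. After adding a multiple of $\mu$,

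$$\lambda([f_b,f_a])+f_bf_b\psi(q)<0.$$

Since $f_b(q)\ne0$, the method of characteristics gives a smooth $\varphi$ near $q$ with $\sum_i(f_i\varphi)^2=1$ and $d\varphi(q)=\lambda$. Set $u_i=f_i\varphi$ and $Y=\sum_iu_if_i$. Differentiating $\sum_j u_j^2=1$ gives $Yu_i=\sum_ju_j[f_j,f_i]\varphi$. Therefore

$$Y\psi(q)=b\cdot a=0,\qquad Y^2\psi(q)=\lambda([f_b,f_a])+f_bf_b\psi(q)<0.$$

For small $\tau>0$, both points $e^{\pm\tau Y}q$ thus lie in the ball. The same holds for $e^{\pm\tau Y}q'$ when $q'$ is near $q$.

The flow line joining these two points costs $2\tau$. Any competitor of cost at most $2\tau$ stays in the domain of $\varphi$ and raises $\varphi$ by $2\tau$. Equality in Cauchy–Schwarz forces it to be the same flow line. Convexity now gives $q'\in F$. So $q\in\operatorname{int}F$, a contradiction. ∎

Suboptimal demonstrations only fill a region approximately. The next lemma converts approximate filling back into interior points.

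**Lemma 2 (Interior).** Let complete systems $Y^j$ converge in $C^\infty_{\rm loc}$ to a complete system $Y$, all of them bracket generating with independent fields. Let $F_j$ be convex for $Y^j$ in a nonempty open set $U$, and suppose $\operatorname{dist}(y,F_j)\to0$ for all $y\in U$. Then $F_j\cap U$ has an interior point for all large $j$.

*Proof.* For $e=0,\dots,n$ we construct a smooth embedding $\sigma$ of an $e$-dimensional ball into $U$, and smooth maps $\sigma_j$ into $F_j$ that converge to $\sigma$ in $C^\infty$. The case $e=0$ is the hypothesis. The case $e=n$ proves the lemma, since $\sigma_j$ is then a local diffeomorphism for large $j$.

Suppose $e<n$, and let $\Sigma$ be the image of $\sigma$. By bracket generation, some $s=\sigma(y_0)$ has $D_s\not\subseteq T_s\Sigma$. By F4, the covectors of smooth pairs $(s,g)$ with $g\in U$ form a nonempty open set. The map from covector to initial velocity is linear and onto $D_s$. So we can choose such a $g$ whose minimizer has initial velocity outside $T_s\Sigma$. Pick $g_j\in F_j$ converging to $g$.

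For $y$ near $y_0$, let $\sigma'(y,\cdot)$ be the $Y$-minimizer from $\sigma(y)$ to $g$. Let $\sigma_j'(y,\cdot)$ be the $Y^j$-minimizer from $\sigma_j(y)$ to $g_j$. By F4 these are unique, and $\sigma'_j\to\sigma'$ smoothly. By convexity, $\sigma'_j$ takes values in $F_j$. The map $\sigma'$ has rank $e+1$ at $(y_0,0)$, and hence at $(y_0,t_0)$ for small $t_0>0$. Restrict all the maps to a small ball around that point. ∎

**Lemma 3 (Propagation).** Suppose $C\equiv\{0\}$ and $K'$ is compact. There are $\eta,\delta_0\in(0,1)$, $m\in\mathbb N$ and $r_0>0$ with the following property. Let $x\in K'$ and $r\le r_0$, and let $V\subset B(x,3r)$ be finite and $\eta r$-dense in $B(x,r)$. If each trajectory supplied to $\mathsf{Expand}(V,x,r)$ costs at most $(1+\delta_0)d(s,g)$, then the output is $\eta r/2$-dense in $B(x,2r)$.

*Proof.* **A compact family of systems.** Let $Y_i=\Phi_{x,r}^*(rf_i)$, using F5. Taking the chart at a fixed large multiple of $r$, we may assume $|Y_u|\le|u|/100$. Trajectories from $0$ of cost below $50$ then stay in $\frac12\mathbb B$. On $B(x,10r)$, the chart identifies $d/r$ with $d_Y$.

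Multiply all fields by one fixed smooth function with values in $(0,1]$, equal to $1$ on $\frac34\mathbb B$ and vanishing linearly at $\partial\mathbb B$. This makes the systems complete and changes nothing used below. Let $\mathcal L$ be the closure of this family in $C^\infty_{\rm loc}$. By F5, it is compact and its members are bracket generating.

We check that every member has independent fields and $C\equiv\{0\}$. By uniform spanning, a family of covectors is bounded if its values on the pullbacks of the $r^{|I|}f_I$ are bounded. Take one-forms $\vartheta^i$ with $\vartheta^i(f_j)=\delta_{ij}$. Then the forms $r^{-1}\Phi^*\vartheta^i$ are bounded and dual to the $Y_i$, so independence passes to limits.

Next, on the compact set containing the charts, there is $c_0>0$ with the following property. At each point, each unit $a$ admits a unit $b$ and a unit covector $\mu$ annihilating $D$ with $\mu([f_b,f_a])\ge c_0$. The covector $r^{-2}\Phi^*\mu$ is bounded, annihilates the $Y_i$, and is at least $c_0$ on $[Y_b,Y_a]$. These properties also pass to limits.

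**Choice of $\eta$.** We claim that some $\eta\in(0,1)$ satisfies:

> $(*)$ For $Y\in\mathcal L$, a closed set that is convex in $B_Y(0,3)$ and $\eta$-dense in $B_Y(0,1)$ contains $B_Y(0,3)$.

Otherwise there are counterexamples $(Y^j,F_j)$ with $\eta_j\to0$ and $Y^j\to Y$. By F2, Lemma 2 applies with $U=B_Y(0,\frac12)$. So $F_j$ has an interior point in $B_{Y^j}(0,3)$ for large $j$. By Lemma 1 it contains that ball, a contradiction.

**Choice of $m$ and $\delta_0$.** Fix this $\eta$. Suppose the lemma fails with $m=j$ and $\delta_0=1/j$ for every $j\ge2$. Let $Y^j$ be the rescaled system of a counterexample, and let $V_i^j$ be the rescaled set after $i$ rounds. All supplied trajectories lie in $B_{Y^j}(0,9)$. Along a diagonal subsequence, $Y^j\to Y$ and $V_i^j\to F_i$ in Hausdorff distance for every $i$.

Take $s,g\in F_i\cap B_Y(0,3)$ and approximate them by points of $V_i^j$. By F1 and F2, the supplied trajectories subconverge to a minimizer from $s$ to $g$. Their sampling mesh tends to zero, so this minimizer lies in $F_{i+1}$. By a further limit, $F=\overline{\bigcup_iF_i}$ is convex in $B_Y(0,3)$. It is also $\eta$-dense in $B_Y(0,1)$, so it contains $B_Y(0,3)$ by $(*)$.

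The $F_i$ increase, so one of them is $\eta/4$-dense in the compact closure of $B_Y(0,\frac52)$. Then $V_i^j$ is $\eta/2$-dense in $B_{Y^j}(0,2)$ for large $j$, a contradiction. ∎

*Proof of Theorem 4.* Apply Lemma 3 to a compact neighborhood $K'$ of $K$. Shrink $r_0$ so that $K'$ contains the $r_0$-neighborhood of $K$.

(a) Processed nodes lie within $r$ of $W\subseteq\mathcal S$. By doubling, there are $O(N_{\mathcal S}(r))$ of them, and each initial set $V$ has bounded size. Each call to $\mathsf{Expand}$ therefore makes a bounded number of requests.

(b) Let $\mathcal S'$ be consistent, and suppose $B(x,6r)\subseteq\mathcal S'$. Then $d_{\mathcal S'}=d$ on $B(x,3r)$. The set $V$ is $\eta r$-dense in $B(x,r)$, so Lemma 3 shows that $x$ is not flagged. Hence the ball around a flagged node meets the complement of $\mathcal S'$. It is connected and also meets $W\subseteq\mathcal S'$, so it meets $\partial\mathcal S'$.

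(c) Choose nodes $x_0,\dots,x_J$ within $r/4$ of the path, with $d(x_i,x_{i+1})<r$ and $d(x_J,y)<r$. None is flagged. Since $B(x_{i+1},r)\subseteq B(x_i,2r)$, all are processed, by induction. So $W$ is $\eta r/2$-dense in $B(x_J,r)$, which contains $y$. ∎

*Proof of Theorem 1(a).* Initialize Algorithm 2 inside $W_0$. Every state it collects is then also collected by Algorithm 1. Each $y\in\Omega(\mathcal S)$ is joined to $x_0$ by a path of positive clearance. Letting $r\to0$ in Theorem 4(b,c) gives $y\in\overline W$.

The same demonstrations form a valid run for any consistent $\mathcal S'$. The output therefore equals both $\Omega(\mathcal S)$ and $\Omega(\mathcal S')$. ∎

*Proof of Corollary 1.* A nonzero Cauchy characteristic of $G$ is central and splits off a Euclidean factor, so here $C\equiv\{0\}$. By left invariance, Lemma 3 holds at every $x$ with the same constants. Supply it with trajectories lying in $F$. If $F$ is $\eta r/2$-dense in $B(x,r)$, it is then $\eta r/2$-dense in $B(x,2r)$. For all small $r$, this property holds at an interior point of $F$, and so spreads to every $x$. Thus $F$ is dense and closed. ∎

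### A.2 Cost shaping

**Lemma 4 (Generic costs).** If $C_x\ne D_x$ for all $x$, the costs that are informative on $K$ contain an open dense set.

*Proof.* Use the original frame and put $h=Q^{-1}$. Near any point, some one-form $\mu$ annihilating $D$ makes the antisymmetric matrix $(\mu([f_i,f_j]))$ nonzero. Locally, two of its rows $\alpha_1,\alpha_2$ are independent. They annihilate $C$, so $Y_1=f_{h\alpha_1}$ and $Y_2=f_{h\alpha_2}$ are sections of $E$.

Given $h$, cover $K$ by finitely many small compact pieces. Choose them so that $Y_1$ can be straightened near each piece for all costs close to $h$. Bracket generation by $Y_1,Y_2$ on a piece is an open condition. It therefore suffices to achieve it on one piece by a perturbation that is arbitrarily small in $C^q$, for any given $q$.

Choose coordinates with $Y_1=\partial_1$. Take a local frame $v_1,\dots,v_{k-1}$ of $\ker\alpha_1$, and a smooth $\beta$ with $\alpha_1\cdot\beta=0$ and $\alpha_2\cdot\beta=1$. For large $\omega$, set

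$$v=\omega^{-q-1}\sum_{j=1}^{k-1}\cos(j\omega x_1)\,v_j,\qquad \Delta=v\beta^\top+\beta v^\top-(\alpha_2\cdot v)\beta\beta^\top.$$

Then $\Delta$ is symmetric and $O(1/\omega)$ in $C^q$, with $\Delta\alpha_1=0$ and $\Delta\alpha_2=v$. Add $\Delta$ to $h$, cut off away from the piece. Near the piece, $Y_1$ is unchanged and $Y_2$ becomes $Y_2'=Y_2+f_v$.

Since $\alpha_1^\top h\alpha_1>0$, the fields $Y_1,f_{v_1},\dots,f_{v_{k-1}}$ span $D$. Their brackets of length at most some $\kappa$ span the tangent space on the piece. Put $L=q+\kappa+2$. Choose a polynomial $P_j$ such that $P_j-1$ vanishes to order $L$ at $j$, and $P_j$ vanishes to order $L$ at the other integers of $[-k,k]$.

Write $T=(\mathrm i\omega)^{-1}\partial_1$. For a fixed smooth field $Z$ and an integer $l\in[-k,k]$,

$$P_j(T)(e^{\mathrm il\omega x_1}Z)=e^{\mathrm il\omega x_1}P_j(l+T)Z=e^{\mathrm il\omega x_1}\big(\mathbf 1_{l=j}Z+O_{C^\kappa}(\omega^{-L})\big).$$

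Expanding the cosines gives

$$\operatorname{Re}\big(2\omega^{q+1}e^{-\mathrm ij\omega x_1}P_j(T)Y_2'\big)=f_{v_j}+O_{C^\kappa}(1/\omega).$$

On vector fields, $\partial_1=\operatorname{ad}Y_1$. So the left side belongs to the $C^\infty$-module generated by the Lie algebra of $Y_1,Y_2'$. This module is closed under brackets. It contains $Y_1$ and fields that are $C^\kappa$-close to each $f_{v_j}$. For large $\omega$ it therefore spans the tangent space on the piece, and so does the Lie algebra. ∎

*Proof of Theorem 1(b).* Take a cost that is informative on $K$. Near any point of $\Omega(\mathcal S)$ we have $d_{\mathcal S}=d$, so optimal demonstrations between nearby points of $W$ are minimizers. They lie in $\overline W$. By F1, $\overline W$ is locally convex in $\Omega(\mathcal S)$. It contains $O$, so Lemma 1 gives $\Omega(\mathcal S)\subseteq\overline W$. Identifiability follows as in (a). ∎

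### A.3 The threshold at a wall

**Lemma 5 (Local detours).** In the setting of Definition 1:

- **(i)** If $\rho'<\rho$, there are feasible tasks arbitrarily near $p$ with $d_{\mathcal S}>\rho'd$.
- **(ii)** If $\rho'>\rho$, then $d_{\mathcal S}\le\rho'd$ for all pairs in $\mathcal S$ near $p$.

*Proof.* Use the charts $\Psi_{x,r}$ with $\psi(x)=0$ and $(x,r)\to(p,0)$. By F2 and F6, the rescaled distances converge to $\hat d$. Along rescaled trajectories of bounded cost, $r^{-1}\psi\circ\Psi_{x,r}$ changes at rate $a\cdot u+o(1)|u|$. It therefore converges to $\ell$ locally uniformly.

(i) Choose $s,g\in H$ with $\hat d_H(s,g)>\rho'\hat d(s,g)$. Moving both slightly along $\hat f_a$ preserves this inequality, so assume $\ell(s),\ell(g)>0$. For small $r$, their images under $\Psi_{p,r}$ lie in one connected open part of $\{\psi>0\}$. By F1 they form a feasible task.

Suppose these tasks satisfied $d_{\mathcal S}\le\rho'd$ along a sequence $r\to0$. Then F1 would give a trajectory in $H$ from $s$ to $g$ of cost at most $\rho'\hat d(s,g)$, which is impossible.

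(ii) It suffices to treat pairs on the wall $\{\psi=0\}$. For any other pair, replace the part of a minimizer between its first and last wall points.

Suppose that wall pairs $s_j,g_j\to p$ violate the bound. Rescale at $s_j$ by $r_j=d(s_j,g_j)$. Along a subsequence, $g_j\to g$ with $\hat d(0,g)=1$ and $\ell(g)=0$. Let $u$ be a control of cost at most $\rho$ that steers $0$ to $g$ in $H$.

Fix $0<\varepsilon<\tau$. Apply the control $a$ for time $\varepsilon$, then $u$, then $a$ for time $\tau$. In $G$, this trajectory has $\ell\ge\varepsilon$ after its first piece. For small $\varepsilon$, it ends within $\tau/4$ of $g\exp(\tau\hat f_a)$.

For large $j$, the same control is safe in the rescaled system. The first piece is safe because $f_a\psi>0$ near $p$, and the rest by uniform convergence. It ends within $\tau/2$ of the point $g_j'$ reached from $g_j$ by applying $a$ for time $\tau$. The rescaled $\psi$ is $(1+o(1))$-Lipschitz on bounded sets and equals $\tau+o(1)$ at $g_j'$. A minimizer therefore closes this gap safely. The control $-a$ then leads safely to $g_j$. The total cost is at most $\rho+4\tau$, a contradiction for small $\tau$. ∎

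*Proof of Theorem 2.* (a) A consistent $\mathcal S'$ contains $\mathcal S$, since every task $(s,s)$ with $s\in\mathcal S$ is feasible. If $p\in\operatorname{int}\mathcal S'$, then $d_{\mathcal S'}=d$ near $p$. Lemma 5(i) gives a demonstration of cost at least $d_{\mathcal S}>(1+\delta)d_{\mathcal S'}$, contradicting consistency.

(b) By Lemma 5(ii), there is a small closed ball $\bar B\subset K$ around $p$ such that $d_{\mathcal S}\le(1+\delta)d$ on $\mathcal S\cap\bar B$. Let $\mathcal S'=\mathcal S\cup\bar B$. Consider a trajectory in $\mathcal S'$ with endpoints in $\mathcal S$. If it leaves $\mathcal S$, its first exit and last return lie in $\mathcal S\cap\bar B$. Replacing the part between them shows that $d_{\mathcal S}\le(1+\delta)d_{\mathcal S'}$ on $\mathcal S$. So $\mathcal S'$ is consistent with any optimal demonstrator for $\mathcal S$.

(c) If $f_a(p)\in C_p$, then $\hat f_a$ commutes with all generators and is central. Hence $G$ is a metric product $\mathbb R\times G'$. The set $H=[0,\infty)\times G'$ is convex, so $\rho=1$.

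Conversely, if $\rho=1$, then $H$ is convex. By Lemma 1, $\{\ell>0\}$ is invariant under $\hat f_b$ whenever $f_b(p)\perp C_p$. Hence $a\cdot b=0$ for all such $b$, which means $f_a(p)\in C_p$. ∎

*Proof of Theorem 1(c,d).* For (c), let $\mathcal S\subset\operatorname{int}K$ be a closed coordinate ball with $p$ on its boundary, oriented so that $0\ne f_a(p)\in C_p$. Then $\rho=1$. The consistent set $\mathcal S'$ constructed for Theorem 2(b) has $p\in\Omega(\mathcal S')\setminus\Omega(\mathcal S)$.

For (d), the metric is Riemannian. A small closed ball $\mathcal S\subset\operatorname{int}K$ is then convex, so $d_{\mathcal S}=d$ on $\mathcal S$. Its optimal demonstrations are consistent with a slightly larger ball. ∎

*Proof of Theorem 3.* Regularity and $k=2<n$ imply $[f_1,f_2](p)\notin D_p$. So the step-two quotient of $G$ is the Heisenberg group, and it equals $G$ when $n=3$. After rotating the controls, it reads

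$$\dot x=u_1,\qquad \dot y=u_2,\qquad \dot z=xu_2,\qquad H=\{x\ge0\}.$$

As in Lemma 5, only pairs on the wall matter. Translations in $(y,z)$ and the reflection $(y,z)\mapsto(-y,-z)$ reduce them to $0$ and $(0,b,-A)$ with $b\ge0$. Unconstrained minimizers project to segments or circular arcs, by Dido's problem [14]. If $A\le0$, there is one in $H$.

Let $A>0$. Consider a trajectory in $H$ joining the pair, and put $R=\frac12\max x>0$. By Cauchy–Schwarz,

$$\sqrt{\dot x^2+\dot y^2}\ \ge\ (1-x/R)\,\dot y+\sqrt{1-(1-x/R)^2}\;|\dot x|.$$

We have $\int x\,dy=-A$, and $x$ traverses $[0,2R]$ at least twice. The cost is therefore at least

$$b+A/R+\pi R\ \ge\ b+2\sqrt{\pi A}.$$

Equality is attained by a clockwise circle of area $A$ tangent to the wall, followed by a segment along the wall.

After a dilation, the unconstrained minimizer is an arc of radius $1$ and length $2\theta$, with $0<\theta\le\pi$. Then $b=2\sin\theta$ and $A=\theta-\sin\theta\cos\theta$. Maximizing the ratio of the two costs gives $\rho_*$.

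If $n>3$, lift the extremal arc to $G$ using the same control. Any trajectory in $H$ between its endpoints projects to a competitor above, with the same cost. Hence $\rho\ge\rho_*$. ∎

*Proof of Corollary 2.* Noncharacteristic points are dense in $\partial\mathcal S$. Otherwise F3 would make $\mathcal S$ invariant under every $f_i$ near some boundary point, contradicting F1. Since $\partial\mathcal S'$ is closed, it suffices to treat noncharacteristic points.

The proof of Theorem 2(a) uses only that the demonstrations lie in $\mathcal S$ and are consistent with $\mathcal S'$. Together with Theorem 3, this settles the first case.

The proof of Lemma 5(i) applies unchanged to a norm $N$. It remains to bound its detour ratio in the Heisenberg quotient. Let $e$ be an $N$-unit control parallel to the wall. Choose linear control coordinates $u_1,u_2$ of dual norm one, with $u_1$ a positive multiple of $a\cdot u$ and $u_2(e)=1$. Take an $N$-unit control $v$ with $u_1(v)=-1$.

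Apply $v$ for time $w$, then $e$ for time $1$, then $-v$ for time $w$. This reaches $(0,1,-w)$ at cost $1+2w$. Along any competitor in $H$, with $R=\frac12\max x$,

$$N(u)\ge\max(|\dot x|,|\dot y|)\ge(1-x/R)\,\dot y+\big(1-|1-x/R|\big)|\dot x|.$$

Its cost is thus at least $1+w/R+2R\ge1+\sqrt{8w}$. With $w=t^2/2$, the detour ratio is at least $(1+2t)/(1+t^2)$. At $t=(\sqrt5-1)/2$ this equals $(1+\sqrt5)/2$. ∎
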